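\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\W}{\widetilde{W}}

\title{The long-run coordinatewise Wasserstein distance for non-monotone iterated random functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sixta and Rosenthal \cite{sr} proved that common random number (CRN) simulation attains the coordinatewise Wasserstein distance (CWD) for monotone iterated random functions, and gave a non-monotone example in which another coordinatewise coupling does better. We ask how much of such an advantage survives in the long run. We consider nonlinear autoregressions in $\R^q$ whose regression function is analytic, nondegenerate and without affine symmetries, and whose CRN pair forgets its initial values. We prove that the CWD converges to $\tau w$, where $w$ is the limiting CRN distance and $\tau$ is the least probability that the two chains differ after two steps. Thus it is asymptotically optimal to spend two steps trying to meet and then to use CRN. For the Beta random logistic map we also find the invariant measure of the CRN pair in closed form. This gives $w$ explicitly, and shows that the CWD tends to zero exactly when $\alpha\geq1$.
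\end{abstract}

\tableofcontents

\section{Introduction}

Running two coupled copies of a Markov chain (MC) is a standard way to bound the Wasserstein distance between their laws, and so to assess the convergence of a sampler. Write the chain as an iterated random function (IRF), and drive two copies by inputs with the same law,
$$X_n=f(\theta_n,X_{n-1}),\qquad Y_n=f(\theta'_n,Y_{n-1}).$$
Common random number (CRN) simulation takes $\theta'_n=\theta_n$. More generally, a coordinatewise coupling joins each scalar input of the first chain to the corresponding input of the second, independently of all the other pairs. It may depend on the time, the horizon and the initial values, but it does not look at the current states. The least expected distance that these couplings achieve at time $n$ is the coordinatewise Wasserstein distance (CWD) of Sixta and Rosenthal \cite{sr}.

The known optimality results for CRN rest on order. Glasserman and Yao \cite{gy} treated outputs that increase with the inputs. Sixta and Rosenthal \cite{sr} showed that CRN attains the CWD at every $n$ when $f$ increases in both arguments. Similar results hold among bicausal couplings of scalar stochastic differential equations \cite{bkr}. Without monotonicity, CRN can fail to bring together two copies of an ergodic chain. This happens for random logistic maps \cite{st01} and for uniformly ergodic autoregressions \cite{dt}. Also, a numerical example in \cite{sr} shows that rearranging one input improves on CRN for the two-step random logistic map. This suggests a question that does not appear to have been studied. If we may rearrange every input, how small can we make the distance as $n\to\infty$? In particular, can rearrangements synchronize two chains that CRN does not?

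In this paper we answer this for chains that have additive noise in suitable coordinates. Under the conditions of Theorem \ref{thm:main}, none of which involves monotonicity or contraction,
\begin{equation}\label{eq:intro}
\lim_{n\to\infty}\ \inf_{\gamma}E_\gamma[k(X_n,Y_n)]
=\Big(\min_{\gamma}P_\gamma(X_2\neq Y_2)\Big)\Big(\lim_{n\to\infty}E_{\mathrm{CRN}}[k(X_n,Y_n)]\Big),
\end{equation}
where $\gamma$ ranges over coordinatewise couplings. The cost $k$ may be $\|x-y\|_p^p$ for any $0<p\leq2$. So the only lasting gain over CRN comes from making the chains exactly equal within two steps.

In Section \ref{sec:background} we fix notation and record two preliminary results. In Section \ref{sec:limit} we state Theorem \ref{thm:main} and its consequences.

In Section \ref{sec:forget} we study the one ergodic hypothesis of the theorem, which is that the CRN pair forgets its initial values. Proposition \ref{prop:forget} gives a criterion in $\R^q$. On the real line, the hypothesis follows from a drift condition when the noise has a positive density.

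In Section \ref{sec:ex} we give examples. The main one is the Beta random logistic map with parameter $\alpha>1/2$. Steinsaltz \cite{st01} showed, under regularity conditions, that random logistic maps converge to a random point when the Lyapunov exponent is negative, and do not when it is positive. For the Beta family the sign changes at $\alpha=1$. Sixta and Rosenthal ask whether the expected CRN distance tends to zero when $\alpha\leq1$. Theorem \ref{thm:pair} shows that the CRN pair preserves an explicit Selberg density. It follows that the distance tends to zero at $\alpha=1$, and to $\frac{2\alpha-1}{\pi\alpha}\tan(\pi(1-\alpha))$ for $\alpha<1$. Theorem \ref{thm:logistic} then gives the limit of the CWD. Invariant measures off the diagonal, finite for a positive exponent and infinite for a zero exponent, were previously constructed for stochastic flows \cite{bs}, piecewise affine maps \cite{hk} and circle coverings \cite{ghl}. Those results do not allow a critical point, which the logistic map has.

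The longer proofs are in the Appendix.

\section{Background}\label{sec:background}

\subsection{Notation and definitions}

\paragraph{Markov chain notation}
Let $S\subset\R^q$ be nonempty, open and convex, and let $T:S\to\R^q$ be real analytic. We study
\begin{equation}\label{eq:model}
X_n=f(\theta_n,X_{n-1})=T(X_{n-1})+\theta_n .
\end{equation}
The inputs are i.i.d.\ with law $\mu=\bigotimes_{i=1}^q\mu_i$. We assume that $\mu$ has a density that is positive exactly on an open set $\cO$, and that $T(S)+\cO\subset S$. As in \cite{sr}, we write $\Theta_n=(\theta_1,\ldots,\theta_n)$ and $X_n=f_n(\Theta_n,x_0)$. The second chain $Y_n$ starts at $y_0$ and uses the inputs $\theta'_n$. We write $\law(X)$ for the law of $X$, $\Rightarrow$ for weak convergence, and $\|\rho-\rho'\|_{TV}=\sup_B|\rho(B)-\rho'(B)|$. Densities and null sets refer to Lebesgue measure unless another measure is named.

\paragraph{CRN}
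Let $Q$ be the transition kernel of $(X_n,Y_n)$ under CRN, and put
$$\Sigma=\{(x,y)\in S^2: T(x)=T(y)\},\qquad \cZ=S^2\setminus\Sigma .$$
From $\Sigma$ the pair moves to the diagonal in one step and stays there.

\paragraph{Coordinatewise Wasserstein distance}
Let $\cJ_n$ be the set of laws of $(\Theta_n,\Theta_n')$ under which the $nq$ pairs $(\theta_{j,i},\theta'_{j,i})$ are independent and $\theta_{j,i},\theta'_{j,i}\sim\mu_i$. This is the class $\cJ_{IND}$ of \cite{sr} for $n$ steps. It is weakly compact. The CWD is
$$\W_{k,n}(x_0,y_0)=\inf_{\gamma\in\cJ_n}E_\gamma[k(X_n,Y_n)].$$
For $k=\|x-y\|_p^p$ this is the $p$th power of the CWD of order $p$. The infimum over all couplings of $\law(X_n)$ and $\law(Y_n)$ is written $W_{k,n}(x_0,y_0)$.

\paragraph{Cost function $k$}
We call $k$ \emph{admissible} if $k(x,y)=\|\phi(x)-\phi(y)\|_H^2$ for a continuous map $\phi$ from $S$ to a real separable Hilbert space $H$, and the sequences $\|\phi(X_n)\|_H^2$ and $\|\phi(Y_n)\|_H^2$ are uniformly integrable. For $0<p\leq2$, the costs $\|x-y\|_p^p$ and $\|x-y\|_2^p$ have such a representation with $\phi(0)=0$ \cite{schoenberg}. So they are admissible whenever $\|X_n\|^p$ and $\|Y_n\|^p$ are uniformly integrable.

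\subsection{Two preliminary results}

The following elementary observation explains why CRN can be optimal without any order structure.

\begin{prop}\label{prop:iid}
Let $\phi$ be bounded. Suppose that $X_0,Y_0$ are i.i.d.\ and independent of $(\Theta_n,\Theta'_n)$. Then CRN minimizes $E[k(X_n,Y_n)]$ over all couplings of the inputs.
\end{prop}
\begin{proof}
Put $F(\Theta_n)=E[\phi(X_n)\mid\Theta_n]$. The only term of the cost that depends on the coupling is $-2E\langle F(\Theta_n),F(\Theta'_n)\rangle_H$. By the Cauchy--Schwarz inequality it is smallest when $\Theta_n'=\Theta_n$.
\end{proof}

In the CWD the initial values are known, and the coupling may exploit them. Our task is to determine how much this knowledge is worth. We will also use a version of Doob's theorem.

\begin{prop}[Corollary 1 of \cite{ks}]\label{prop:ks}
Let $K$ be a Markov kernel on a Polish space, with an invariant probability measure $\rho$. Suppose that for all $z,z'$ there is an $n$ such that $K^n(z,\cdot)$ and $K^n(z',\cdot)$ are not mutually singular. Then $\|K^n(z,\cdot)-\rho\|_{TV}\to0$ for $\rho$-a.e.\ $z$.
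\end{prop}

\section{The limit of the coordinatewise Wasserstein distance}\label{sec:limit}

\begin{definition}[Rigid map]\label{def:rigid}
The map $T$ is \emph{rigid} if the following hold.
\begin{enumerate}
\item[(R1)] $\det DT$ is not identically zero. For each $h\neq0$ with $S\cap(S-h)\neq\emptyset$, the function $\det(DT(x+h)-DT(x))$ is not identically zero on $S\cap(S-h)$.
\item[(R2)] If $L,L'$ are affine maps, $L$ is invertible, and $T\circ L=L'\circ T$ on a nonempty open subset of $S\cap L^{-1}(S)$, then $L$ is the identity.
\end{enumerate}
\end{definition}

When $q=1$, (R1) follows from (R2) by taking $L$ to be a translation.

\begin{definition}[Forgetful CRN]\label{def:forget}
CRN is \emph{forgetful} if there is a probability measure $\nu$ on $S^2$ such that $Q^n(z,\cdot)\Rightarrow\nu$ for every $z\in\cZ$. We then write $w_k=\int k\,d\nu$.
\end{definition}

For admissible $k$ and $(x_0,y_0)\in\cZ$, the number $w_k$ is the limit of $E[k(X_n,Y_n)]$ under CRN. It is zero if $\nu$ is concentrated on the diagonal. Our main interest is in the case $w_k>0$. Finally, define
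$$\tau(x_0,y_0)=\min_{\gamma\in\cJ_2}P_\gamma(X_2\neq Y_2).$$
The minimum exists because the probability of an open set is weakly lower semicontinuous.

\begin{theorem}\label{thm:main}
Suppose that $T$ is rigid and that CRN is forgetful. Then for all $x_0,y_0\in S$ and every admissible $k$,
$$\lim_{n\to\infty}\W_{k,n}(x_0,y_0)=\tau(x_0,y_0)\,w_k .$$
The limit is achieved, for all such $k$ at once, by using a minimizer for $\tau$ in steps $1$ and $2$ and CRN afterwards.

The proof is in Section \ref{pf:main}.
\end{theorem}

\begin{cor}\label{cor:main}
Under the assumptions of Theorem \ref{thm:main}, $W_{k,n}(x_0,y_0)\to0$. If $\law(X_2)\neq\law(Y_2)$, then $\W_{k,n}(x_0,y_0)\to0$ if and only if $E[k(X_n,Y_n)]\to0$ under CRN.
\end{cor}
\begin{proof}
The set $\cZ$ is symmetric, and every state is a coordinate of some point of $\cZ$. So both chains converge in law to the common marginal of $\nu$. Skorohod's representation and uniform integrability give the first claim. If $\law(X_2)\neq\law(Y_2)$, then $(x_0,y_0)\in\cZ$ and $\tau\geq\|\law(X_2)-\law(Y_2)\|_{TV}>0$. This gives the second claim.
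\end{proof}

\begin{remark}[Outline of the proof]
A refinement of Proposition \ref{prop:iid} shows that the coupling can profit only from atoms in the conditional law of one state given the other. An atom means that $X_j$ is a function of $Y_j$ with positive probability. Adding independent inputs forces this function to be affine, and applying a rigid $T$ destroys every affine relation except equality (Lemma \ref{lem:atoms}). The remaining difficulty is that the optimal coupling changes with $n$. It could hide a functional relation in finer and finer oscillations, which disappear in a weak limit. Lemma \ref{lem:compact} shows that three steps of the chain rule this out.
\end{remark}

\begin{remark}[Scope]
The lower bound remains valid if the inputs after step $3$ are coupled in an arbitrary way, provided that they are independent of the first three pairs. We do not determine the limit for $p>2$, or for maps with symmetries. For example, if $T$ is odd and $\mu$ is symmetric, then antithetic inputs preserve the relation $Y_n=-X_n$, and Lemma \ref{lem:atoms} fails.
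\end{remark}

\section{Conditions when CRN is forgetful}\label{sec:forget}

\begin{definition}[Collision]
A pair $z\in\cZ$ \emph{collides} if some inputs $t_1,\ldots,t_m\in\cO$, used in both chains, take $z$ to a pair $(x,y)$ with $T(x)=T(y)$ and $\det(DT(x)-DT(y))\neq0$.
\end{definition}

This is a deterministic condition, and it needs no estimate of a Lyapunov exponent.

\begin{prop}\label{prop:forget}
Let $S=\cO=\R^q$ and $E\|\theta_1\|^2<\infty$. Suppose that $T$ satisfies (R1), and that $\|T(x)\|\leq c\|x\|+C$ with $0\leq c<1$. Then $\|X_n\|^2$ is uniformly integrable for every initial value. If $q=1$, or if every $z\in\cZ$ collides, then CRN is forgetful.

The proof is in Section \ref{pf:forget}.
\end{prop}

So on the real line, Equation \ref{eq:intro} holds for every rigid $T$ that satisfies the drift condition, every noise law with a positive density and finite variance, and every cost $|x-y|^p$ with $0<p\leq2$.

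\section{Examples}\label{sec:ex}

\subsection{Random logistic maps}

\begin{example}[Random logistic maps]
Let $\alpha>1/2$ and $\Lambda(x)=4x(1-x)$. For i.i.d.\ $\beta_n\sim\mathrm{Beta}(\alpha+\frac12,\alpha-\frac12)$, define a MC on $(0,1)$ by
$$X_n=\beta_n\Lambda(X_{n-1}).$$
The law $\mathrm{Beta}(\alpha,\alpha)$ is stationary \cite{cl}.
\end{example}

The chain $\log X_n$ has the form of Equation \ref{eq:model}, with $S=\cO=(-\infty,0)$, $\theta_n=\log\beta_n$ and $T(u)=\log\Lambda(e^u)$. This change of variables does not alter the class of coordinatewise couplings, so we state the results on $(0,1)$. Here $\cZ=\{(x,y):y\neq x,\ y\neq1-x\}$.

\begin{theorem}\label{thm:pair}
For every $\alpha>1/2$, the measure
$$\nu_\alpha(dx,dy)=|x-y|^{1-2\alpha}\,[x(1-x)y(1-y)]^{\alpha-1}\,dx\,dy$$
is invariant for the CRN pair. It is finite if and only if $\alpha<1$. Under CRN, from any $(x_0,y_0)\in\cZ$:
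\begin{enumerate}
\item if $\alpha<1$, then $\law(X_n,Y_n)$ converges in total variation to $\nu_\alpha$ normalized to have mass one;
\item if $\alpha\geq1$, then $E|X_n-Y_n|\to0$.
\end{enumerate}
The proof is in Section \ref{pf:pair}.
\end{theorem}

Synchronization for $\alpha>1$ goes back to \cite{st01}. At the critical value $\alpha=1$, the invariant measure is simply $dx\,dy/|x-y|$.

\begin{theorem}\label{thm:logistic}
Let $(x_0,y_0)\in\cZ$. Then $0<\tau(x_0,y_0)<1$. If $1/2<\alpha<1$, then
\begin{align*}
\lim_{n\to\infty}\W_{|\cdot|,n}(x_0,y_0)&=\tau(x_0,y_0)\,\frac{2\alpha-1}{\pi\alpha}\tan\big(\pi(1-\alpha)\big),\\
\lim_{n\to\infty}\W_{|\cdot|^2,n}(x_0,y_0)&=\tau(x_0,y_0)\,\frac{1-\alpha}{2\alpha+1}.
\end{align*}
The corresponding limits under CRN are the same expressions without the factor $\tau$. If $\alpha\geq1$, all of these limits are zero.

The proof is in Section \ref{pf:logistic}.
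\end{theorem}

For $\alpha<1$, then, CRN remains strictly suboptimal in the limit, and yet no coordinatewise coupling detects that the chain converges. The limiting correlation of the CRN pair is $\min(2\alpha-1,1)$. At $\alpha=0.6$ the limiting CRN distance is about $0.327$. For comparison, the simulations in \cite{sr} give $0.331$ at $n=100$ and $0.343$ at $n=10^5$.

\begin{remark}[The second step is needed]
It is not always optimal to use a maximal coupling in step $1$ and CRN afterwards. Let $\alpha<1$, and suppose that $u=\Lambda(x_0)$ and $v=\Lambda(y_0)$ satisfy $v<u<1/2$. The density of $\beta$ is increasing, so for $0<r<1$,
$$\|\law(\beta)-\law(r\beta)\|_{TV}=P(\beta>r)\sim C(1-r)^{\alpha-1/2}\quad\text{as }r\uparrow1 .$$
With CRN in step $2$, the chains meet only if $X_1=Y_1$. So they fail to meet with probability at least $P(\beta>v/u)$.

On the other hand, $\Lambda(X_1)/\Lambda(u)=\beta_1(1-u\beta_1)/(1-u)$ has density $t^{\alpha-1/2}(1-t)^{\alpha-3/2}$ times a smooth function of $(t,u)\in[0,1]\times(0,\frac12)$. So in step $1$ we can arrange $\Lambda(X_1)/\Lambda(u)=\Lambda(Y_1)/\Lambda(v)$, except with probability $O(u-v)$. In step $2$ we can arrange $\beta_2\Lambda(u)=\beta_2'\Lambda(v)$, except with probability $P(\beta>\Lambda(v)/\Lambda(u))$. The two events together give $X_2=Y_2$. Hence
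$$\limsup_{v\uparrow u}\frac{\tau(x_0,y_0)}{P(\beta>v/u)}\leq\Big(\frac{1-2u}{1-u}\Big)^{\alpha-1/2}<1 .$$
\end{remark}

\subsection{Langevin algorithm for a Cauchy location model}

\begin{example}[Cauchy location model]
Let $a_1,\ldots,a_J$ be observations from a Cauchy law with unit scale and unknown location, with a standard normal prior. The unadjusted Langevin algorithm with step size $\epsilon$ is Equation \ref{eq:model} with $\theta_n\sim N(0,2\epsilon)$ and
$$T(x)=(1-\epsilon)x-\epsilon\sum_{j=1}^J\frac{2(x-a_j)}{1+(x-a_j)^2}.$$
\end{example}

\begin{lemma}
Suppose that $0<\epsilon<2$, and that the set $\{a_1,\ldots,a_J\}$ is not symmetric about any point. Then Equation \ref{eq:intro} holds for all initial values and for $k=|x-y|^p$, $0<p\leq2$.
\end{lemma}
\begin{proof}
The map $T$ is rational, with poles $a_j\pm i$. An identity $T\circ L=L'\circ T$ extends to $\mathbb{C}$, so the real affine map $L$ permutes these poles. It is therefore the identity or a reflection, and reflections are excluded by assumption. Thus $T$ is rigid. Proposition \ref{prop:forget} applies with $c=|1-\epsilon|$, and Theorem \ref{thm:main} gives the result.
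\end{proof}

\section{Appendix}

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

We will use three standard facts. First, a real analytic function on a connected open set is either identically zero or nonzero almost everywhere. Second, it follows from (R1) that the critical points of $T$ form a null set, whose complement is a countable union of open sets on which $T$ is a diffeomorphism. So $T(X)$ has a density whenever $X$ does, and each fibre of $T$ is null and has only countably many noncritical points. Third, the atoms of a probability kernel $y\mapsto\kappa_y$ can be listed among the values of countably many Borel functions of $y$, by the Lusin--Novikov theorem (Theorem 18.10 of \cite{kechris}).

\begin{lemma}\label{lem:smooth}
Assume (R1). For $z\in\cZ$, the law $Q^2(z,\cdot)$ has a density and $Q(z,\cZ)=1$. The map $z\mapsto Q^2(z,\cdot)$ is continuous on $\cZ$ in total variation.
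\end{lemma}
\begin{proof}
Let $z=(x,y)$, $u=T(x)$ and $v=T(y)$. Then $Q^2(z,\cdot)$ is the image of $\mu\otimes\mu$ under
$$\Psi_z(t,s)=(T(u+t)+s,\ T(v+t)+s).$$
The Jacobian is $\det(DT(u+t)-DT(v+t))$, which is nonzero a.e.\ because $u\neq v$. So $Q^2(z,\cdot)$ has a density. In particular it does not charge the diagonal, and hence $Q(z,\Sigma)=0$.

Now let $z_n\to z$. Up to an arbitrarily small $L^1$ error, the density of $\mu\otimes\mu$ is a finite sum of continuous functions, each supported in a small ball on which $D\Psi_z$ is close to a fixed invertible matrix. On these balls $\Psi_{z_n}\to\Psi_z$ in $C^1$, and all the maps are diffeomorphisms for large $n$. By the change of variables formula, the images of each summand converge in $L^1$.
\end{proof}

The next lemma solves Pexider's equation on a set of positive measure. Its majority argument comes from the linearity test of Blum, Luby and Rubinfeld \cite{blr}.

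\begin{lemma}\label{lem:affine}
Let $(U,U')$ and $(V,V')$ be independent random elements of $\R^q\times\R^q$, where $U'$ and $V'$ have densities. Let $\psi$ be Borel. There is a countable family of affine maps such that, almost surely on the event $\{U+V=\psi(U'+V')\}$, we have $U=L'(U')$ and $U+V=L(U'+V')$ for some $L,L'$ in the family.
\end{lemma}
\begin{proof}
Let $\mathcal{A}$ be the set of affine maps $L'$ with $P(U=L'(U'))>0$. Two distinct affine maps agree only on a null set, so $\mathcal{A}$ is countable. Suppose that with positive probability the event occurs while $U\neq L'(U')$ for all $L'\in\mathcal{A}$.

Given $(U',V')=(u,v)$, the variables $U$ and $V$ are independent, with laws $\law(U\mid U'=u)$ and $\law(V\mid V'=v)$. Almost surely, their sum equals the constant $\psi(u+v)$ only if both take values at atoms. By listing the atoms, we find Borel functions $\varphi_1,\varphi_2$ such that
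$$D=\{(u,v):u\in B,\ \varphi_1(u)+\varphi_2(v)=\psi(u+v)\}$$
has positive measure. Here $B$ is the set of $u$ at which the density of $U'$ is positive, $\varphi_1(u)$ is an atom of $\law(U\mid U'=u)$, and $\varphi_1(u)\neq L'(u)$ for all $L'\in\mathcal{A}$.

By Lebesgue's density theorem, we can take $u,v$ independent and uniform on two cubes with $P((u,v)\in D)\geq0.99$. Choose $\delta>0$ so that a shift by $h$ with $\|h\|<\delta$ changes the law of $u$, or of $v$, by at most $0.01$ in total variation. With probability at least $0.96$, both $(u+h,v)$ and $(u,v+h)$ lie in $D$. In that case
$$\Delta_h(u):=\varphi_1(u+h)-\varphi_1(u)=\varphi_2(v+h)-\varphi_2(v).$$
The two sides are independent, so $\Delta_h(u)$ takes a single value $\ell(h)$ with probability at least $0.96$. The function $\ell$ is Borel, since its coordinates are medians. The identity $\Delta_{h+h'}(u)=\Delta_h(u)+\Delta_{h'}(u+h)$ and a union bound give $\ell(h+h')=\ell(h)+\ell(h')$ for $\|h\|,\|h'\|<\delta/2$. A measurable local solution of Cauchy's equation is linear, so $\ell(h)=Ah$ near zero.

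For each small $h$, with probability at least $0.9$ we have $u+h\in B$ and $\varphi_1(u+h)=\varphi_1(u)+Ah$. By Fubini's theorem, for some fixed $u$ this holds on a set of $h$ of positive measure. So $\varphi_1$ agrees with an affine map on a subset of $B$ of positive measure. That map belongs to $\mathcal{A}$, which contradicts the definition of $B$.

The same argument applies to $V$. So almost surely on the event, $U=AU'+e$ and $V=\tilde AV'+\tilde e$, with coefficients from a countable set. With $Z=U'+V'$, this gives
$$(A-\tilde A)U'=\psi(Z)-\tilde AZ-e-\tilde e .$$
Since $(U',Z)$ has a joint density, this equation has probability zero unless $A=\tilde A$. Hence $U+V=AZ+e+\tilde e$.
\end{proof}

Write $\lambda=\law(X_3)$ and $\lambda'=\law(Y_3)$. These laws have densities and do not depend on the coupling.

\begin{lemma}\label{lem:atoms}
Let $T$ be rigid and $\gamma\in\cJ_3$. Let $m(y)$ be the total mass of the atoms of $\kappa_y=\law_\gamma(X_3\mid Y_3=y)$. Then
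$$\int m\,d\lambda'\leq P_\gamma(X_2=Y_2)\leq1-\tau(x_0,y_0).$$
\end{lemma}
\begin{proof}
By listing the atoms, it suffices to show that for each Borel $\psi$ we have $X_2=Y_2$ almost surely on $\{X_3=\psi(Y_3)\}$.

Apply Lemma \ref{lem:affine} to $(T(X_2),T(Y_2))$ and $(\theta_3,\theta_3')$. On the event, $T(X_2)=L'(T(Y_2))$ for one of countably many affine maps $L'$. The point $X_2$ is almost surely noncritical. So by inverting $T$ locally we get $X_2=\chi(Y_2)$ for one of countably many Borel maps $\chi$. For each $\chi$, apply Lemma \ref{lem:affine} to $(T(X_1),T(Y_1))$ and $(\theta_2,\theta'_2)$. We conclude that the event is almost surely covered by countably many events
$$\{X_2=L(Y_2),\ T(X_2)=L'(T(Y_2))\}$$
with $L,L'$ affine. Suppose that one of these has positive probability. Since $X_2$ has a density, $L$ is invertible. Since $Y_2$ has a density, $T\circ L=L'\circ T$ on a subset of positive measure of the convex set $S\cap L^{-1}(S)$, and hence on all of it. By (R2), $L$ is the identity.
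\end{proof}

Conditional laws are not usually continuous under weak convergence. The next lemma shows that here they are. It is a simple form of compensated compactness, in the spirit of \cite{jmr,christ}.

\begin{lemma}\label{lem:compact}
Assume (R1), and let $\gamma^n\Rightarrow\gamma$ in $\cJ_3$. Let $\kappa^n_y$ and $\kappa_y$ be the corresponding conditional laws of $X_3$ given $Y_3=y$. Along a subsequence, $\kappa^n_y\Rightarrow\kappa_y$ for $\lambda'$-a.e.\ $y$.
\end{lemma}
\begin{proof}
Fix a bounded continuous $g$. Put $\psi_n(y)=\int g\,d\kappa_y^n-\int g\,d\kappa_y$ where the density of $\lambda'$ is positive, and $\psi_n(y)=0$ elsewhere. It suffices to show that $\psi_n\to0$ in $L^2(\lambda')$. A diagonal argument over a countable convergence-determining family of functions $g$ then gives the lemma.

The functions $\psi_n$ are uniformly bounded. The law of $(X_3,Y_3)$ converges weakly, so $\int\psi_nh\,d\lambda'\to0$ for bounded continuous $h$, and hence for all $h\in L^1(\lambda')$. It follows that $\psi_n\to0$ weak-$*$ in $L^\infty(S)$, and so $\psi_n\otimes\psi_n\to0$ weak-$*$ in $L^\infty(S^2)$. By Lemma \ref{lem:smooth},
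\begin{equation}\label{eq:weaknull}
Q^2(\psi_n\otimes\psi_n)(z)\to0\qquad\text{for every }z\in\cZ .
\end{equation}
It also follows that
$$\int\psi_n^2\,d\lambda'=E_{\gamma^n}[g(X_3)\psi_n(Y_3)]+o(1).$$
Now $g(X_3)$ is a fixed function of $\Theta_3$, whose law does not depend on $n$. By approximation in $L^1(\mu^{\otimes3})$ and linearity, we may replace it with a product $g_1(\theta_1)g_2(\theta_2,\theta_3)$, where $|g_1|,|g_2|\leq1$.

Condition on $\Theta_3'$, and write $y_t=T(y_0)+t$. Since $\gamma^n$ is a product coupling, there are functions $h_n,\tilde h_n$ bounded by $1$ such that
$$E_{\gamma^n}[g_1g_2\,\psi_n(Y_3)]=\iint h_n(t)\,\tilde h_n(s)\,\psi_n(f_2(s,y_t))\,\mu(dt)\,\mu^{\otimes2}(ds).$$
By the Cauchy--Schwarz inequality in $s$, the square of this is at most
$$\int\Big(\int h_n(t)\psi_n(f_2(s,y_t))\,\mu(dt)\Big)^2\mu^{\otimes2}(ds)
\leq\iint\big|Q^2(\psi_n\otimes\psi_n)(y_t,y_{t'})\big|\,\mu(dt)\,\mu(dt').$$
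We have $(y_t,y_{t'})\in\cZ$ for a.e.\ $(t,t')$. So the last integral tends to zero, by Equation \ref{eq:weaknull} and bounded convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\underline{Reduction to bounded $\phi$:}
Let $\phi_M$ be the projection of $\phi$ onto the ball of radius $M$ in $H$, and let $k_M\leq k$ be the resulting cost. By Minkowski's inequality and uniform integrability, $E_\gamma[k_M(X_n,Y_n)]^{1/2}\to E_\gamma[k(X_n,Y_n)]^{1/2}$ as $M\to\infty$, uniformly in $n$ and $\gamma$. Also $w_{k_M}\to w_k$. So we may assume that $\phi$ is bounded.

\underline{Upper bound:}
Use a minimizer for $\tau$ and then CRN. If $(X_2,Y_2)\in\Sigma$, the cost is zero from step $3$ onwards. Otherwise its conditional expectation tends to $w_k$. So the expected cost tends to $P((X_2,Y_2)\in\cZ)\,w_k\leq\tau w_k$.

\underline{A Hilbert space estimate:}
Let $\eta$ be the common marginal of $\nu$. As noted in the proof of Corollary \ref{cor:main}, forgetfulness gives $\law(X_n)\Rightarrow\eta$ from every initial value. Put
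$$a=\int\|\phi\|_H^2\,d\eta,\qquad b=\int\langle\phi(x),\phi(y)\rangle_H\,\nu(dx,dy),$$
so that $w_k=2(a-b)$. Regard $F_n(x)=\phi(f_n(\cdot,x))$ as an element of $L^2(\mu^{\otimes n};H)$. For a probability measure $\rho$ on $S$, put $F_n(\rho)=\int F_n(x)\rho(dx)$.

The inner product $G_n(x,y)=\langle F_n(x),F_n(y)\rangle$ is the mean of $\langle\phi(X_n),\phi(Y_n)\rangle_H$ under CRN started at $(x,y)$. Let $(x_n,y_n)\to(x,y)$ in $S^2$. If $(x,y)\in\cZ$, then $G_n(x_n,y_n)\to b$, by forgetfulness and Lemma \ref{lem:smooth}. The one-step law $\law(T(x)+\theta_1)$ is continuous in $x$ in total variation, so $G_n(x_n,x_n)\to a$, and likewise for $y_n$. Hence $\limsup G_n(x_n,y_n)\leq a$ in all cases.

Suppose that $\rho_n\Rightarrow\rho$, and that $\zeta$ is a probability measure with a density. The set $\Sigma$ is null for $\rho\otimes\zeta$ and for $\zeta\otimes\zeta$. So Skorohod's representation and Fatou's lemma give
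$$\|F_n(\zeta)\|^2\to b,\qquad\langle F_n(\rho_n),F_n(\zeta)\rangle\to b,\qquad\limsup\|F_n(\rho_n)\|^2\leq b+(a-b)(\rho\otimes\rho)(\Sigma).$$
Therefore
\begin{equation}\label{eq:hilbert}
\limsup\|F_n(\rho_n)-F_n(\zeta)\|^2\leq(a-b)(\rho\otimes\rho)(\Sigma).
\end{equation}
The same holds along subsequences.

\underline{Lower bound:}
For each $n$, take any coupling in $\cJ_{n+3}$, and let $\gamma^n\in\cJ_3$ be its restriction to the first three steps. Pass to a subsequence along which the expected cost tends to its lower limit, $\gamma^n\Rightarrow\gamma$, and the conclusion of Lemma \ref{lem:compact} holds.

Let $\xi$ and $\xi'$ be the last $n$ inputs of the two chains. The pair $(\xi,\xi')$ is independent of $(X_3,Y_3)$. The bilinear form $[F,F']_n=E\langle F(\xi),F'(\xi')\rangle_H$ satisfies $|[F,F']_n|\leq\|F\|\,\|F'\|$. Since $\int\kappa^n_y\,\lambda'(dy)=\lambda$,
\begin{align*}
E\langle\phi(X_{n+3}),\phi(Y_{n+3})\rangle_H
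&=\int[F_n(\kappa_y^n),F_n(y)]_n\,\lambda'(dy)\\
&=[F_n(\lambda),F_n(\lambda')]_n+\int[F_n(\kappa^n_y)-F_n(\lambda),\,F_n(y)-F_n(\lambda')]_n\,\lambda'(dy).
\end{align*}
The first term has upper limit at most $b$. In the second, apply Equation \ref{eq:hilbert} with $\rho_n=\kappa_y^n$ and with $\rho_n=\delta_y$. The integrand is bounded, so Fatou's lemma gives
$$\limsup E\langle\phi(X_{n+3}),\phi(Y_{n+3})\rangle_H\leq b+(a-b)\int\sqrt{(\kappa_y\otimes\kappa_y)(\Sigma)}\,\lambda'(dy).$$
For $\lambda'$-a.e.\ $y$, the measure $\kappa_y$ does not charge the critical points of $T$. Each fibre of $T$ is then countable up to a $\kappa_y$-null set. So two independent draws from $\kappa_y$ almost surely lie in the same fibre only if both are atoms. That is, $(\kappa_y\otimes\kappa_y)(\Sigma)\leq m(y)^2$. By Lemma \ref{lem:atoms}, the last integral is at most $1-\tau$. Hence
$$\liminf E[k(X_{n+3},Y_{n+3})]\geq2a-2b-2(a-b)(1-\tau)=\tau w_k .$$
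This matches the upper bound.
\end{proof}

\subsection{Proof of Proposition \ref{prop:forget}}\label{pf:forget}

The following lemma will also be used for the logistic map. The martingale in part (b) is the classical one that defines the statistical equilibrium of a random dynamical system \cite{lejan}.

\begin{lemma}\label{lem:dichotomy}
Assume (R1). Suppose that any two translates of $\cO$ intersect, and that the chain has a stationary law $\eta$ with a positive density on $S$.
\begin{enumerate}
\item[(a)] From every initial value, $\law(X_n)\to\eta$ in total variation.
\item[(b)] If $Q$ has no invariant probability measure on $\cZ$, then CRN is forgetful and $\nu$ is concentrated on the diagonal.
\item[(c)] If $z,z'\in\cZ$ both collide, then $Q^n(z,\cdot)$ and $Q^n(z',\cdot)$ are not mutually singular for all large $n$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) No two one-step laws are mutually singular. Proposition \ref{prop:ks} gives convergence from a.e.\ initial value. This extends to every initial value because $X_1$ has a density.

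(b) For bounded continuous $g$, the sequence
$$M_n(g)=\int g\big(f(\theta_1,\cdot)\circ\cdots\circ f(\theta_n,\cdot)(x)\big)\,\eta(dx)$$
is a bounded martingale. So $(\eta\otimes\eta)Q^n(g\otimes g')=E[M_n(g)M_n(g')]$ converges. The measures $(\eta\otimes\eta)Q^n$ are tight, so they have a weak limit $\nu$. It is invariant because $Q$ is Feller. Both $\cZ$ and $\Sigma$ are absorbing, so the restriction of $\nu$ to $\cZ$ is invariant, and is therefore zero. Since $Q$ sends $\Sigma$ into the diagonal, $\nu$ is concentrated there. Thus $X_n-Y_n\to0$ in probability from the initial law $\eta\otimes\eta$. The same then holds from every initial law with a density and, by Lemma \ref{lem:smooth}, from every $z\in\cZ$. Together with (a), this proves the claim.

(c) Consider the map that sends common inputs in $\cO^n$ to the pair $(X_n,Y_n)$ started at $z$. Let $D_n(z)$ be the set of $p$ such that this map takes the value $(p,p)$ at a point where it is a submersion. If $p\in D_n(z)$, then $Q^n(z,\cdot)$ charges every set of positive measure in some neighbourhood of $(p,p)$.

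Suppose that $z$ collides at $(x,y)$ after $m$ steps. The Jacobian in the proof of Lemma \ref{lem:smooth} shows that $T(x)+\cO\subset D_{m+1}(z)$. If $p\in D_n(z)$ is noncritical, then $T(p)+\cO\subset D_{n+1}(z)$. Noncritical points are dense, so $D_n(z)$ contains a translate of $\cO$ for all $n>m$. Hence $D_n(z)\cap D_n(z')\neq\emptyset$ for all large $n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:forget}]
We have $\|X_n\|\leq\|x_0\|+\sum_{j=0}^{n-1}c^j(C+\|\theta_{n-j}\|)$, which is stochastically dominated by a fixed square integrable variable. This gives uniform integrability. The chain is Feller and tight, so it has a stationary law, which has a positive density. Thus Lemma \ref{lem:dichotomy} applies.

\underline{When every pair collides:}
By Lemma \ref{lem:dichotomy}(b), we may assume that $Q$ has an invariant probability measure $\nu$ on $\cZ$. Put $d(z)=\lim_n\|Q^n(z,\cdot)-\nu\|_{TV}$, a nonincreasing limit. By Lemma \ref{lem:dichotomy}(c) and Proposition \ref{prop:ks}, $d=0$ holds $\nu$-a.e. By Lemma \ref{lem:smooth}, $d$ is continuous on $\cZ$. So it vanishes on $\cZ\cap\operatorname{supp}\nu$.

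Every common input maps $\operatorname{supp}\nu$ into itself. Take $z_0\in\cZ\cap\operatorname{supp}\nu$. Then $D_n(z_0)=\R^q$ for large $n$. Since submersions are open maps, $\operatorname{supp}\nu$ contains an open neighbourhood $N$ of the diagonal.

From any point of $S^2$, suitable common inputs lead to the diagonal. So the probability of ever entering $N$ is positive. It is lower semicontinuous in the starting point, and hence bounded below on compact sets. By Fatou's lemma, $\liminf(\|X_n\|+\|Y_n\|)<\infty$ almost surely. L\'evy's zero-one law now shows that the pair enters $N$ almost surely. When started in $\cZ$, it does so at a point of $N\cap\cZ$, where $d=0$. The strong Markov property gives $Q^n(z,\cdot)\Rightarrow\nu$ for every $z\in\cZ$.

\underline{When $q=1$:}
If $T$ is monotone, then the sign of $X_n-Y_n$ under CRN is not random. So $E|X_n-Y_n|=|EX_n-EY_n|\to0$ by Lemma \ref{lem:dichotomy}(a), and CRN is forgetful.

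Otherwise $T'$ changes sign at an isolated zero $x_*$, and we show that every $(x,y)\in\cZ$ collides. Let $h=T(y)-T(x)$. By symmetry we may assume that $h>0$. One input takes the pair to $(u,u+h)$ for any $u$ we choose. If $h$ is small, then $T(u+h)-T(u)$ has opposite signs at $u=x_*-h$ and $u=x_*$. At a zero between these points, $T'(u)$ and $T'(u+h)$ have opposite signs, so the pair collides.

For general $h$, the range of $u\mapsto T(u+h)-T(u)$ is an interval, which is not a single point by (R1). It contains the averages $(T(jh)-T(0))/j$, whose modulus is at most $ch+O(1/j)$. So it contains a nonzero value of modulus less than $(1+c)h/2$. By repeating this step we make $|h|$ as small as required.
\end{proof}

\subsection{Proof of Theorem \ref{thm:pair}}\label{pf:pair}

\begin{proof}
\underline{Invariance:}
Put $\sigma=\alpha-\frac12$. The density of $\beta$ is $2b^\sigma(1-b)^{\sigma-1}/B(\sigma,\sigma)$, and the density of $\nu_\alpha$ is $|x-y|^{-2\sigma}[x(1-x)y(1-y)]^{\sigma-1/2}$. By symmetry, it is enough to compute the density of $\nu_\alpha Q$ at a point with $x<y$. Put $h=y-x$, and for $b\in(y,1)$ put
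$$s=\sqrt{1-x/b},\qquad t=\sqrt{1-y/b},\qquad r_\pm=b(s\pm t)^2=\big(\sqrt{b-x}\pm\sqrt{b-y}\big)^2 .$$
Then
\begin{equation}\label{eq:r}
r_+r_-=h^2,\qquad r_++r_-=4b-2x-2y,\qquad\frac{dr_\pm}{r_\pm}=\pm\frac{db}{bst}.
\end{equation}
When $\beta=b$, the point $(x,y)$ has the four preimages $(\frac{1\pm s}2,\frac{1\pm t}2)$. At each of them the absolute Jacobian is $16b^2st$, and the bracket in the density of $\nu_\alpha$ equals $xy/(16b^2)$. The distance between the coordinates takes each of the values $(s\mp t)/2$ twice, and $((s\mp t)/2)^{-2\sigma}=(4br_\pm/h^2)^\sigma$. Multiplying these factors and integrating over $b$, we find that the density of $\nu_\alpha Q$ is
\begin{equation}\label{eq:density}
\frac{(xy)^{\sigma-1/2}}{4^{\sigma}B(\sigma,\sigma)\,h^{2\sigma}}\,K,\qquad K=\int_y^1(1-b)^{\sigma-1}(r_+^\sigma+r_-^\sigma)\,\frac{db}{bst}.
\end{equation}
Let $R_\pm=(\sqrt{1-x}\pm\sqrt{1-y})^2$. As $b$ runs from $y$ to $1$, $r_+$ increases from $h$ to $R_+$, and $r_-$ decreases from $h$ to $R_-$. For either choice $r=r_\pm$, Equation \ref{eq:r} gives
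$$4(1-b)=R_++R_--r-\frac{h^2}{r}=\frac{(R_+-r)(r-R_-)}{r}.$$
So the two terms of $K$ join into a single beta integral,
$$K=4^{1-\sigma}\int_{R_-}^{R_+}[(R_+-r)(r-R_-)]^{\sigma-1}\,dr=4^{1-\sigma}B(\sigma,\sigma)(R_+-R_-)^{2\sigma-1}.$$
Since $R_+-R_-=4\sqrt{(1-x)(1-y)}$, we get $K=4^\sigma B(\sigma,\sigma)[(1-x)(1-y)]^{\sigma-1/2}$. Substituting into Equation \ref{eq:density} shows that $\nu_\alpha Q=\nu_\alpha$.

\underline{Total mass:}
If $\alpha\geq1$, the singularity along the diagonal is not integrable. If $\alpha<1$ and $p\geq0$, the two-dimensional Selberg integral \cite{fw} gives the finite value
\begin{equation}\label{eq:selberg}
I(p):=\int|x-y|^p\,d\nu_\alpha=\frac{\Gamma(\alpha)^2\,\Gamma(\frac{1+p}2)^2\,\Gamma(2+p-2\alpha)}{\Gamma(\alpha+\frac{1+p}2)\,\Gamma(1+p)\,\Gamma(\frac{3+p}2-\alpha)} .
\end{equation}

\underline{Rigidity:}
In logarithmic coordinates, $T'(u)=2-1/(1-e^u)$. This function is meromorphic, with poles at $2\pi i\mathbb{Z}$. Differentiating an identity $T\circ L=L'\circ T$ and continuing it to $\mathbb{C}$ shows that the real affine map $L$ permutes these poles. So $L(u)=\pm u$. The minus sign is excluded because $S\cap(-S)=\emptyset$. Thus $T$ is rigid. Since $\cO$ is a half-line, Lemma \ref{lem:dichotomy} applies.

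\underline{Every pair collides:}
We can steer the second chain to $1/2$. If $\Lambda(y)>1/2$, we use the input $1/(2\Lambda(y))$. Until then we use the input $3/4$. This puts the state in $(0,3/8]$, and each later use multiplies the state by at least $15/8$, so it is needed only finitely often. Hence, from any point of $\cZ$, the pair reaches the open set $\{\Lambda(x)+\Lambda(y)>1\}$ with positive probability. By Lemma \ref{lem:smooth}, it can do so at a point of $\cZ$. The input $1/(\Lambda(x)+\Lambda(y))$ then gives a pair $(x',1-x')$ with $x'\neq1/2$. At these two states the values of $T$ agree and its derivatives have opposite signs.

\underline{The case $\alpha<1$:}
Proposition \ref{prop:ks} and Lemma \ref{lem:dichotomy}(c) give convergence in total variation to the normalized $\nu_\alpha$ from a.e.\ initial pair. By Lemma \ref{lem:smooth}, this extends to every pair in $\cZ$.

\underline{The case $\alpha\geq1$:}
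By Lemma \ref{lem:dichotomy}(b), it suffices to rule out an invariant probability measure $\rho$ on $\cZ$. Suppose that one exists. By Proposition \ref{prop:ks}, the set of $z$ with $\|Q^n(z,\cdot)-\rho\|_{TV}\to0$ has full $\rho$-measure. Let $A$ consist of those of its points from which the pair almost surely never leaves it. Then $A$ is absorbing and $\rho(A)=1$. Choose a compact set $C\subset\cZ$ with $\rho(C)>0$. By invariance and Fatou's lemma,
$$\infty>\nu_\alpha(C)\geq\liminf_n\int_AQ^n(z,C)\,\nu_\alpha(dz)\geq\nu_\alpha(A)\,\rho(C).$$
So $\nu_\alpha(A)<\infty$. Since $A$ is absorbing, invariance now forces $\int_{\cZ\setminus A}Q^n(z,A)\,\nu_\alpha(dz)=0$ for all $n$. As $\nu_\alpha(\cZ\setminus A)=\infty$, some $z\in\cZ$ has $Q^n(z,A)=0$ for all $n$. But any $z'\in A$ has $Q^n(z',A)=1$ for all $n$. This contradicts Lemma \ref{lem:dichotomy}(c).
\end{proof}

\subsection{Proof of Theorem \ref{thm:logistic}}\label{pf:logistic}

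\begin{proof}
Section \ref{pf:pair} shows that $T$ is rigid and that CRN is forgetful. So Theorem \ref{thm:main} applies to the bounded costs $|x-y|$ and $|x-y|^2$ on $(0,1)$. If $\alpha\geq1$, then $w_k=0$. If $\alpha<1$, then Equation \ref{eq:selberg} and the reflection formula for $\Gamma$ give
$$w_{|\cdot|}=\frac{I(1)}{I(0)}=\frac{(2-2\alpha)\,\Gamma(\alpha+\frac12)\,\Gamma(\frac32-\alpha)}{\pi\,\Gamma(1+\alpha)\,\Gamma(2-\alpha)}=\frac{2\alpha-1}{\pi\alpha}\tan\big(\pi(1-\alpha)\big),$$
and $w_{|\cdot|^2}=I(2)/I(0)=(1-\alpha)/(2\alpha+1)$.

It remains to bound $\tau$. The laws of $X_1$ and $Y_1$ both have positive densities near zero. So a maximal coupling followed by CRN shows that $\tau<1$.

Suppose that $\tau=0$. Then $\law(X_2)=\law(Y_2)$. Since $E[X_2^j]=E[\beta^j]E[\Lambda(X_1)^j]$, the bounded variables $\Lambda(X_1)$ and $\Lambda(Y_1)$ have the same moments, and so the same law. Put $u=\Lambda(x_0)$. If $u<1$, then as $\epsilon\downarrow0$,
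$$P(\Lambda(X_1)\leq\Lambda(\epsilon))=P(\beta u\leq\epsilon)\sim C_\alpha(\epsilon/u)^{\alpha+1/2}.$$
If $u=1$, the probability on the left is at least $P(\beta\geq1-\epsilon)$, which has order $\epsilon^{\alpha-1/2}$. So the law of $\Lambda(X_1)$ determines $u$. This gives $\Lambda(x_0)=\Lambda(y_0)$, which contradicts $(x_0,y_0)\in\cZ$.
\end{proof}

\end{document}
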